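# Almost Optimal Accessing of Nonstochastic Channels with Imperfect Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sender and a receiver with a common clock can learn among $N$ nonstochastic channels with regret $\tilde O(\sqrt{NT})$ in $T$ timeslots. We determine the cost of losing the common clock. Our radios share a secret seed and resynchronize exactly whenever they meet on an idle channel, but they have no other way to communicate or to correct their clocks. The receiver's clock accumulates absolute error at most $\sigma u+\beta$ in any $u$ timeslots. For an oblivious adversary, $\beta=\lceil3\log_2T\rceil$, $\sigma\le1/\max\{N,36\}$ and $T\ge\max\{N,36\}^3$, we prove that the minimax expected regret is
$$\sqrt{NT}+(\sigma N)^{1/3}T^{2/3}$$
up to factors polylogarithmic in $T$. For smooth drift ($\beta=0$) we prove the lower bound $\Omega(\sigma N^{1/3}T^{2/3}/\ln T)$, so every fixed drift rules out $\sqrt T$ regret. Against an adversary who sees the sender's past channels, every fixed drift forces linear regret.

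## I. INTRODUCTION

We study a pair of secondary radios that must find a good channel when channel qualities follow no statistical law. Li *et al.* [10] gave a sensing/probing/accessing (SPA) scheme for this task with regret $O(\sqrt{TN\ln N})$. Their radios hop together by reading a common random sequence, and the analysis assumes synchronized clocks. In their testbed, throughput fell sharply once the two radios were driven by separate computers [10, Fig. 6]. We ask how much of the guarantee *any* scheme can retain when the clocks disagree.

One might expect the loss to be negligible. Every delivered packet can carry a timestamp, and a channel switch made immediately after a delivered packet needs no clock. Thus clock error is not a fixed switching cost, and the lower bound of Dekel *et al.* [7] for such costs does not apply.

We show that the loss is nevertheless polynomial in $T$. Our adversary makes a recently idle channel slightly better than the others. Switching after a success then forfeits a small gain, while switching during a silence risks a missed packet. The two effects can be balanced so that switching is costly on average, however it is timed.

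We also give a scheme that matches this bound when clock errors may come in logarithmic bursts. It rests on one channel most of the time and does all its hopping in rare, long blocks, so that it seldom pays for resynchronization. Inside these blocks it plays an *extrapolation* of its exponential weights, which compensates for the stale decisions made while resting.

Section II gives the model and the main theorem. Section III proves the lower bounds, and Section IV presents the scheme. Section V discusses earlier work, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM

### A. Network and System Model

There are $N\ge2$ channels. Channel $i$ has data rate $R_{i,t}\in[0,1]$ in timeslot $t$. It is *idle* if $R_{i,t}>0$ and *busy* otherwise. We write $R_t=(R_{i,t})_i$. A slot corresponds to one SPA round of [10] with $\epsilon=1$.

Slots are numbered by the sender's clock. At the start of slot $t$ the receiver's clock reads $\phi(t)$, where $\phi$ is real, nondecreasing and $\phi(0)=0$. Let $e_t=\phi(t)-\phi(t-1)-1$. Borrowing the form of the traffic constraint in [6], we call the clock *$(\sigma,\beta)$-bounded* if
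$$\sum_{t=s+1}^{s+u}|e_t|\le\sigma u+\beta\qquad\text{for all }0\le s<s+u\le T. \tag{1}$$
The case $\beta=0$ is smooth drift. A positive $\beta$ also allows sudden slips, such as processing delays.

A *contact* is a slot in which both radios are on the same idle channel. The pair then earns and observes the rate, learns $t$ and $\phi(t)$ exactly, and may exchange any information. Time $0$ counts as a contact. Other slots earn nothing.

At each contact the pair fixes a *plan*. It gives the sender's channel as a function of $t$ and the receiver's channel as a function of $\phi(t)$. The radios share unlimited randomness, hidden from the adversary.

Each radio can sense: it is alerted when its own channel is idle, and it may then depart from the plan. A busy channel gives no signal, and in particular does not reveal slot boundaries. Our lower bounds allow sensing, while our scheme does not use it.

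### B. Problem Formulation

The *regret* is $\max_i\sum_{t\le T}R_{i,t}$ minus the earnings of the pair. An *oblivious* adversary fixes the rates and a $(\sigma,\beta)$-bounded clock in advance. Let $\rho^*$ be the minimax expected regret against this adversary when $N,T,\sigma,\beta$ are known. Put $\bar N=\max\{N,36\}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 1:** Let $\sigma\le1/\bar N$, $T\ge\bar N^3$, and let $\beta\ge0$ be an integer.

1. For every $\beta$, $\ \rho^*=O\big((\beta+1)^2\ln^2T\,[\sqrt{NT}+(\sigma N)^{1/3}T^{2/3}]\big)$.
2. If $\beta\ge3\log_2T$, then $\rho^*=\Omega\big(\sqrt{NT}+(\sigma N)^{1/3}T^{2/3}/\ln T\big)$.
3. If $\beta=0$, then $\rho^*=\Omega\big(\sqrt{NT}+\sigma N^{1/3}T^{2/3}/\ln T\big)$.

For $\beta=\lceil3\log_2T\rceil$, regret $\tilde O(\sqrt{NT})$ is therefore attainable exactly when the total error allowance $\sigma T$ is itself $\tilde O(\sqrt{NT})$.

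## III. LOWER BOUNDS FOR ALL SPA SCHEMES

### A. Uncertain Clocks

Call a random clock *$(h,\theta)$-uncertain* if the following holds for every $s$ and every $u\ge h$. Given $\phi(0),\dots,\phi(s)$, the laws of $\phi(s+u)$ and $\phi(s+u+1)$ are at total variation distance at most $1-\theta$.

**Lemma 2:** Let $0<\sigma\le1/2$.

(a) If the $e_t$ are independent Bernoulli$(\sigma/2)$, the clock is $(1,\sigma/4)$-uncertain. For $\beta\ge3\log_2T$, it satisfies (1) with probability at least $1-1/T$.

(b) There is an $(8\lceil1/\sigma\rceil,1/2)$-uncertain clock with $0\le e_t\le\sigma$ for all $t$.

*Proof:* (a) Let $p=\sigma/2$, and let $P$ be the law of $X\sim\mathrm{Bin}(u,p)$. This law is unimodal and $\max P\le1-p$. Hence the two laws in the definition have common mass at least
$$(1-p)\sum_x\min\{P(x),P(x+1)\}=(1-p)(1-\max P)\ge\sigma/4 .$$
Also $E[2^X]\le2^{\sigma u}$, so $\Pr(X>\sigma u+\beta)\le2^{-\beta}$. Take a union bound over at most $T^2$ intervals.

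(b) Let $m=\lceil1/\sigma\rceil$ and cut time into stretches of $4m$ slots. On each stretch put $e_t=U/m$, with an independent uniform $U\in[0,1]$. For $u\ge8m$, the interval $(s,s+u]$ contains a whole stretch. Condition on all other stretches. The two readings are then uniform on intervals of length $4$ that differ by a shift of at most $2$. ■

### B. The Price of Switching

Fix an $(h,\theta)$-uncertain clock and a scheme. Set
$$\lambda=\frac1{20h},\qquad H=2h,\qquad \varepsilon=\frac{\lambda\theta}{20}.$$
Each channel is idle in each slot $t\in\mathbb Z$ independently with probability $\lambda$, and independently of the clock. We use three terms.

- A *hit* is a slot in which the sender's channel is idle. Whatever the scheme does, hits form a Bernoulli$(\lambda)$ process.
- A *miss* is a hit that is not a contact. Let $M$ count the misses up to time $T$.
- A *fault* is a slot in which the radios are on different channels and at least one of these is idle. The expected number of faults up to time $T$ is at most $2E[M]$.

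We strengthen the pair by letting it confer at every fault as it would at a contact, without earning or observing a rate. This subsumes sensing. The plan now changes only at hits and faults.

A *gap* opens at time $0$ or at a hit $s\le T$, and closes at the next hit. It contains its closing slot but not its opening slot. We let play continue after $T$ so that the last gap closes.

Condition on the history at the opening $s$, and let $a(u)$ be the sender's planned channel for slot $s+u$. Let $G$ be the first $u$ at which $a(u)$ is idle. It is geometric and independent of the clock. Let $u^*$ be the first $u\ge h$ with $a(u+1)\ne a(u)$, or $\infty$ if there is none.

Call the gap *disturbed* if it contains a fault or $G>u^*$. Throughout an undisturbed gap the sender follows the *frozen plan* $\bar a(u)=a(\min\{u,h\})$.

**Lemma 3:** The expected number of disturbed gaps is at most $1.05(2E[M]+1)/(\lambda\theta)$.

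*Proof:* Let $\omega=\Pr(G>u^*)$, and suppose $u^*$ is finite. The sender's channels at $u^*$ and $u^*+1$ differ. By uncertainty, the probabilities that the receiver's plan disagrees with the sender's in these two slots sum to at least $\theta$. Each of the events $G=u^*$ and $G=u^*+1$ has probability at least $\lambda\omega$. A disagreement at $G$ implies a fault at or before $G$. Hence the gap contains a fault with probability at least $\lambda\theta\omega$.

It follows that
$$\Pr(\text{disturbed})\le\Big(1+\frac1{\lambda\theta}\Big)\Pr(\text{fault in the gap}).$$
Now use $\lambda\theta\le1/20$ and sum over the gaps. Only the last gap can contain a fault after $T$. ■

Lemma 3 charges switches made during long silences. To charge the others, we give channel $i$ a *bonus* $f_{i,t}=1$ if it was idle in one of the slots $t-H,\dots,t-1$, and put $f_{i,t}=0$ otherwise. The mean bonus is $\pi=1-(1-\lambda)^H$.

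Let $F$ be the sum of the bonuses at the hits up to time $T$. Let $S$ count those hits whose channel differs from that of the preceding hit, including the first hit.

**Lemma 4:** Suppose that the rate of an idle channel $i$ in slot $t$ depends on the idle pattern only through $f_{i,t}$, and does not depend on the clock. Then
$$\varepsilon\big(\pi\lambda T-E[F]\big)+\frac{E[M]}4\ \ge\ \frac{\varepsilon E[S]}{40}-\frac14. \tag{2}$$

*Proof:* For a gap other than the first, let $o$ be its opening channel and $f$ the bonus at its closing hit. Define three indicators.

- $I=1$ if the closing channel is not $o$.
- $Q=1$ if $I=1$ and the gap has length at most $H$.
- $J=1$ if $I=1$ and, by the opening, the closing channel had been seen idle in one of the $H$ slots before the closing hit.

For the first gap put $I=1$ and $Q=J=0$. Let
$$Z=f(1-J)+Q/10+I/40\in[0,2].$$

We first show that $E[Z]\le\pi$ in a gap other than the first, if the sender follows the frozen plan. Let $k$ count the $u\le H$ with $\bar a(u)\ne o$. The gap closes at any given $u$ with probability at most $\lambda$, and with probability at least $0.9\lambda$ if $u\le H$. There are three ways to have $f(1-J)=1$.

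1. The gap closes on $o$ at $u\le H$. This has probability at most $\pi-0.9\lambda k$.

2. It closes on $o$ at $u>H$, so $a(h)=o$. The bonus requires $u\le H+h$, and requires $o$ to have been idle in one of the $k$ slots spent elsewhere. This has probability at most $h\lambda\cdot\lambda k=0.05\lambda k$.

3. It closes on a channel $i\ne o$ with $J=0$. The bonus requires $u<H+h$. At most $2k$ such $u$ have $\bar a(u)\neq o$, since values above $H$ occur only when $k\ge h$. In each of the preceding $H$ slots, channel $i$ was either seen busy or not seen. Its unseen states could have affected the history only through a hit on $i$ in these slots, which $J=0$ excludes. So this case has probability at most $2k\lambda\cdot\lambda H=0.2\lambda k$.

Moreover, $E[Q]\le\lambda k$. If $a(h)=o$ then $E[I]\le\lambda k$, and otherwise $E[I]\le1\le20\lambda k$. Altogether,
$$E[Z]\le\pi+\lambda k(-0.9+0.05+0.2+0.1+0.5)\le\pi .$$

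The actual and frozen values of $Z$ agree on undisturbed gaps. The expected number of gaps after the first is $\lambda T$. By Lemma 3,
$$E\sum Z\le2+\pi\lambda T+\frac{2.1(2E[M]+1)}{\lambda\theta}.$$

It remains to count the gaps with $J=1$. Their closing channel was seen idle at a fault or at an earlier hit. In the latter case, a gap with $Q=1$ lies between that hit and the opening. So the closing hit comes within $H$ slots after a fault or after the end of a gap with $Q=1$. The $H$ slots after either event contain $\lambda H=1/10$ hits in expectation. Thus $E\sum J\le(E\sum Q+2E[M])/10$, and
$$E[F]+\frac{E[S]}{40}\le E\sum Z+\frac{E[M]}5\le\pi\lambda T+\frac{5(E[M]+1)}{\lambda\theta}.$$
Multiplying by $\varepsilon$ gives (2). ■

### C. Regret on Nonstochastic Channels

We now hide the best channel with the multi-scale random walk of Dekel *et al.* [7]. The divergence calculation below is theirs, applied to the channels of successive hits.

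**Theorem 5:** Let $T\ge N$, and let the clock be $(h,\theta)$-uncertain. For every scheme there are random rates, drawn in advance and independently of the clock, under which the expected regret is at least
$$\Omega\Big(\frac{(N\theta)^{1/3}T^{2/3}}{h\ln T}\Big)-1 .$$

*Proof:* Let $d=\lfloor\log_2T\rfloor+1$, and let $t^-$ be $t$ with its lowest binary one removed. Put $W_0=0$ and $W_t=W_{t^-}+\xi_t$, where the $\xi_t$ are independent centered Gaussians with standard deviation $1/(24d)$. For $t\le T$, each $W_t$ has at most $d$ terms, so $\Pr(|W_t|>1/8)\le2/T^4$. Each slot lies in at most $d$ of the intervals $(t^-,t]$, one for each possible length.

Set $\Delta=(N\varepsilon/(\lambda T))^{1/3}/(8d)\le1/8$. For $j=0,\dots,N$, let $P_j$ be the environment in which an idle channel has rate
$$R_{i,t}=\mathrm{clip}_{[1/4,3/4]}\big(\tfrac12+W_t+\Delta\mathbf 1\{i=j\}\big)+\varepsilon f_{i,t}.$$
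Under $P_0$ no channel is favored. Let $T_j$ count the slots that the sender spends on channel $j$.

The pair earns the rates at its hits, minus at least $1/4$ for every miss. The idle states in slot $t$ are independent of $W$ and of the sender's choice in that slot. By (2), the expected regrets $\rho_j$ therefore satisfy
$$\rho_0\ge\varepsilon E_0[S]/40-1,\qquad \rho_j\ge\lambda\Delta\big(T-E_j[T_j]\big)-1\quad(j\ge1). \tag{3}$$
The additive constants also cover clipping.

Let $x_t$ be the channel of the latest hit at or before $t$, with a dummy value before the first hit. Under $P_j$ define $Y_t=W_t+\Delta\mathbf 1\{x_t=j\}$. Condition on the clock, the idle pattern and the scheme's randomness. Then $Y_1,\dots,Y_{t-1}$ determine all earlier observations, the sender's channel in slot $t$, and $x_t$.

The conditional laws of $Y_t$ under $P_0$ and $P_j$ differ only when exactly one of $x_t,x_{t^-}$ equals $j$. In that case they are Gaussians whose means differ by $\Delta$. Each change of $x$ involves at most two channels and lies in at most $d$ intervals $(t^-,t]$. The chain rule for the laws of $Y$ gives
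$$\sum_{j=1}^N\mathrm{KL}(P_0\|P_j)\le576\,\Delta^2d^3E_0[S].$$

If $E_0[S]\ge N/(4608\Delta^2d^3)$, then (3) gives $\rho_0\ge\lambda\Delta T/360-1$. Otherwise, Pinsker's inequality bounds the average total variation distance by $1/4$. The average of $E_j[T_j]$ is then at most $T/N+T/4\le3T/4$, so some $\rho_j$ is at least $\lambda\Delta T/4-1$. Substituting $\lambda$, $\varepsilon$ and $\Delta$ completes the proof. ■

*Proof of Theorem 1, parts 2 and 3:* Apply Theorem 5 to the two clocks of Lemma 2. The clocks in (a) that violate (1) contribute at most $1$ to the expected regret.

With a perfect clock and rates in $\{1/2,1\}$, sensing is uninformative and the pair is an ordinary bandit learner. The minimax regret for rewards in $\{0,1\}$ is at least $\min\{\sqrt{NT},T\}/20$ [3, Thm. 5.1]. Hence $\rho^*\ge\sqrt{NT}/40$, which also absorbs the additive constants. ■

### D. Channels that React to the Sender

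With a common clock, sublinear regret is possible even if the rates depend on the pair's past choices [3]. The decentralized protocol of [10] calls for this property, since other users react to the pair. Clock error destroys it.

**Theorem 6:** Let the clock be $(h,\theta)$-uncertain and let $T>h$. An adversary who sees the sender's past channels can force expected regret $\Omega(\theta(T-h)/h^2)-1$.

*Proof:* Use the idle pattern of Section III-B. Call a slot *late* if it comes more than $h$ slots after the opening $s$ of its gap. Idle channels have rate $1/2$. In a late slot, all idle channels except the one the sender used in slot $s+h$ receive an extra $\varepsilon$.

A slot $t>h$ is late with probability $(1-\lambda)^h\ge0.95$. So the average channel collects at least $0.4\varepsilon\lambda(T-h)$ in extras. The pair can collect an extra only at the end of a disturbed gap. By Lemma 3, its expected extras are at most $E[M]/4+1$, while its misses cost at least $E[M]/2$. ■

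For fixed $\sigma$ and large $T$, this is $\Omega(\sigma T)$ for the random slips of Lemma 2(a), and $\Omega(\sigma^2T)$ for smooth drift.

## IV. AN ALMOST OPTIMAL SPA SCHEME

We now prove part 1 of Theorem 1. Increasing $\sigma$ or $\beta$ only enlarges the class of clocks. We may therefore assume $\beta\ge1$ and $\sqrt{N/T}\le\sigma\le1/\bar N$.

### A. Protocol Overview

Let $D=12\beta$. Let $L$ be the least multiple of $4D$ that is at least $N\beta\ln T/\sigma$, and put $K=\sigma L=\Theta(N\beta\ln T)$. An integer $B\ge1$ is chosen at the end.

*1) Epochs:* An *epoch* consists of $B$ blocks of $L$ slots, followed by $D$ further slots. One uniformly random block is the *hop block*. The slots before and after it form two *rest periods*, of which the first may be empty. The hop block and the rest periods are all called *periods*.

*2) Layout of a hop block:* Number its slots $1,\dots,L$, and divide them into $n$ *cells* of $4D$ slots. In cell $j$, choose one half at random and put a *cut* $c_j$ at its midpoint, so that $c_j\in\{(4j-3)D,(4j-1)D\}$. With $c_0=0$ and $c_{n+1}=L$, *segment* $k$ is $(c_k,c_{k+1}]$.

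Choose a uniform slot in the other half of cell $j$. It is a *sample slot* if $(z_{j-1},z_j)=(0,1)$, where $z_0,\dots,z_n$ are independent fair bits. This layout has the following properties.

- Each slot is a sample slot with probability $1/(16D)$.
- Sample slots are more than $4D$ apart.
- A segment has at most $6D$ slots and at most one sample slot.
- Every slot of the block within distance $D$ of a sample slot is in the same segment as that sample slot.

*3) Counting time:* The scheme acts only on certain contacts, which we call *accepted*. At other contacts it keeps its plan. Let $s$ be the last accepted slot, initially $0$. In slot $t$, put
$$u=t-s,\qquad v=\lfloor\phi(t)-\phi(s)+\tfrac12\rfloor,\qquad w=\lfloor2\sigma v+2\beta\rfloor .$$
The receiver knows $v$ and $w$. From $|v-u|\le\sigma u+\beta+1/2$ and $\sigma\le1/36$ we get
$$|v-u|\le w\le3\sigma u+3\beta. \tag{4}$$
By (1), a single value of $v$ lasts at most $3\beta$ slots.

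Segment $k$ is *calm* if, at its start, $s$ lies in the current hop block, $c_k-s\le\beta/\sigma$, and $c_k+8D\le L$.

### B. Protocol for the Sender and the Receiver

---

**Algorithm 1** Sender

**Parameters:** $\eta=c/(\beta BL)$, for a small absolute constant $c>0$.

**Initialization:** $p$ is uniform on the channels.

In each epoch:

1. Draw a *home* channel from $p$, and use it in both rest periods. Set $p_0=p$.
2. At the start of segment $k$ of the hop block, set
$$q_k=p+B(p_k-p),\qquad \tilde q_{k,i}=(1-\alpha_k)q_{k,i}+\alpha_k/N, \tag{5}$$
where $\alpha_k=\sigma$ if the segment is calm and $\alpha_k=1/2$ otherwise. Draw $a_k$ from $\tilde q_k$, and use it for the whole segment.
3. If a sample slot $t$ of the segment is accepted, let $\kappa_k$ be its weight from Algorithm 2 and set
$$\hat g_{k,i}=16D\kappa_kR_{i,t}\mathbf 1\{i=a_k\}/\tilde q_{k,i}.$$
Otherwise set $\kappa_k=0$ and $\hat g_k=0$.
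4. Set $p_{k+1,i}\propto p_{k,i}e^{\eta\hat g_{k,i}}$. The next epoch starts from $p=p_{n+1}$.

---

At an accepted contact, both radios can compute the sender's future channels on the assumption that nothing more is accepted. This is the sender's plan.

---

**Algorithm 2** Receiver

Use the first applicable rule, with independent random choices for each pair $(s,v)$.

1. If $s=0$, or $s+v+w$ exceeds the last slot of the period containing $s$, then *scan*: tune to a uniformly random channel.
2. If $s$ is in a rest period, stay on the home channel.
3. If $w\le D$, then *follow*: tune to the sender's planned channel for slot $s+v$.
4. If $2w+1\le N$, then *guess*: draw a uniform integer $t'$ within distance $w$ of $s+v$, and tune to the sender's planned channel for $t'$ (any channel if $t'\le s$).
5. Otherwise, scan.

**Acceptance:** In a rest period, accept all contacts except those in its last $D$ slots. In a hop block, accept a contact in slot $t$ as follows.

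| Mode | Condition | Weight |
|---|---|---|
| follow | $t$ and $s+v$ are in the same segment | $1$ |
| guess | $t$ is a sample slot and $t'=t$ | $2w+1$ |
| scan | $t$ is a sample slot | $N$ |

---

By (4), rule 1 applies whenever $t$ lies beyond the period of $s$. In a calm segment, $w\le6\beta+18\sigma D\le D$ and $s+v+w\le t+2D\le L$. So the receiver follows throughout every calm segment.

### C. Regret Analysis

Call segment $k$ *good* if it is calm and $\sum_{s<t\le c_k+6D}|e_t|<1/2$, where $s$ is taken at its start. Otherwise call it *bad*. In a good segment $v=u$, so the pair earns the rate of $a_k$ in every slot.

**Lemma 7:** On every run:

(a) Each period has $O(\beta\ln T)$ acceptances under rule 1.

(b) Each hop block has $O(K)$ alternations between good and bad segments.

(c) In each hop block, $\sum_{k\text{ bad}}\kappa_k=O(K)$.

*Proof:* (a) Consider such an acceptance that is not the first in its period. Suppose $r$ slots remained after the preceding acceptance. Rule 1 and (4) give $r-u<2w\le r/6+6\beta$. So the number of remaining slots halves each time, until it is at most $18\beta$.

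(b) We first count the bad segments that contain an acceptance. One contains the first acceptance of the block. At most $K/\beta$ start more than $\beta/\sigma$ slots after an acceptance in the block. Only $O(1)$ start within $8D$ slots of the end.

Each remaining one has error at least $1/2$ in its interval $(s,c_k+6D]$. A slot $t$ lies in at most four of these intervals: at most one with $c_k\ge t$, and at most three with $c_k<t$. By (1), there are at most $8(K+\beta)$ such segments. The total count is thus $O(K)$. A bad segment without an acceptance cannot be followed by a good one, which proves (b).

(c) Rule 3 contributes $O(K)$ by the preceding count. Rule 1 contributes $N\cdot O(\beta\ln T)=O(K)$. Under rules 4 and 5 we have $w>12\beta$, so (4) bounds the weight by $2w+1\le9\sigma u$. The corresponding intervals $(s,t]$ are disjoint and lie in the block, so these weights sum to at most $9K$. ■

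The next lemma shows that the extrapolation (5) is a probability distribution.

**Lemma 8:** If $c$ is small enough, then in every hop block $q_k\ge p_k/2$ coordinatewise, $\eta\hat g_{k,i}\le1$, and $\sum_k\|q_{k+1}-q_k\|_1\le1$.

*Proof:* We show by induction that $p_k\ge(1-\frac1{2B})p$. This inequality implies
$$q_k=p_k-(B-1)(p-p_k)\ge p_k/2,$$
and hence $\tilde q_k\ge p_k/4$.

In a calm segment, $\hat g_{k,i}\le16DN/\sigma=O(L)$. In any other segment $\kappa_k\le N$, so $\hat g_{k,i}\le32DN^2=O(L)$. Thus $\eta\hat g_{k,i}\le1$ for small $c$.

The normalizer $Z_k=\sum_ip_{k,i}e^{\eta\hat g_{k,i}}$ satisfies
$$0\le Z_k-1\le2\eta\langle p_k,\hat g_k\rangle\le128\eta D\kappa_k .$$
By Lemma 7, $D\sum_{j\le k}\kappa_j=O(L+\beta K)=O(\beta L)$. So $\sum_{j\le k}(Z_j-1)\le1/(2B)$ for small $c$. Since $p_{j+1}\ge p_j/Z_j$, the induction continues. Finally, $\|q_{k+1}-q_k\|_1\le2B(Z_k-1)$. ■

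Below, the *play* means the sequence of the sender's channels and the accepted contacts.

**Lemma 9:** Fix a hop block. Let each $y_k\in\mathbb R^N$ be determined by the play and the layout up to slot $c_k$. Then
$$\Big|E\sum_k\langle y_k,\hat g_k\rangle-E\sum_k\sum_{t\in\text{segment }k}\langle y_k,R_t\rangle\Big|\le40D\,E\sum_{k\ge1}\|y_k-y_{k-1}\|_1 .$$

*Proof:* Condition on the layout and on the play before a sample slot $t$, and suppose that the sender's channel is idle in slot $t$. We claim that $t$ is accepted with probability equal to the reciprocal of its weight.

In follow mode, acceptance is certain by (4) and the layout. In guess or scan mode, the receiver's current random choice has been in force for at most $3\beta$ slots. Acceptance was impossible in the earlier ones, because sample slots are far apart and nothing is accepted in the $D$ slots before a hop block. So this choice is still uniform, and (4) gives the claim.

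The acceptance rules also ensure that the play before segment $k$ does not depend on the randomness used to draw $a_k$. Let $\chi_t$ indicate that $t$ is a sample slot. Given the layout and the play before the segment, $\hat g_k$ therefore has mean $16D\sum_{t\in\text{segment }k}\chi_tR_t$.

Write $k(t)$ for the segment of $t$. The difference to be bounded is
$$E\sum_t(16D\chi_t-1)\langle y_{k(t)},R_t\rangle .$$
For $t$ in cell $j$ we have $k(t)\in\{j-1,j\}$, while $y_{\max\{j-2,0\}}$ is independent of $\chi_t$. Replacing $y_{k(t)}$ by this vector makes the expectation zero. The sum of $|16D\chi_t-1|$ over a cell is at most $20D$, and each increment of $y$ is used by at most two cells. ■

**Lemma 10:** In each complete epoch,
$$B\,E\sum_k\langle p_k,\hat g_k\rangle\le E[\text{earnings in the epoch}]+O(\beta K), \tag{6}$$
$$E\sum_k\sum_ip_{k,i}\hat g_{k,i}^2=O(\beta^2NL). \tag{7}$$

*Proof:* By (5), $Bp_k=q_k+(B-1)p$. We show that the hop block pays for the first term and the rest periods pay for the second.

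For a bad segment, $\langle q_k,\hat g_k\rangle\le32D\kappa_k$. These terms sum to $O(\beta K)$ by Lemma 7. For the good segments, apply Lemma 9 to $y_k=q_k\mathbf 1\{k\text{ good}\}$. Its increments sum to $O(K)$ by Lemmas 7 and 8. In a good segment the pair earns $\sum_t\langle\tilde q_k,R_t\rangle$ in expectation, and replacing $q_k$ by $\tilde q_k$ costs at most $\sigma L=K$ in total. Hence $E\sum_k\langle q_k,\hat g_k\rangle$ is at most the expected earnings in the hop block plus $O(\beta K)$.

Next apply Lemma 9 to $y_k=p$. The position of the hop block is uniform, and is independent of $p$ and of the home channel. So $(B-1)E\sum_k\langle p,\hat g_k\rangle$ equals the expected total rate of the home channel over the other $B-1$ blocks.

Apart from $O(D)$ slots at the ends of the rest periods, the pair loses this rate only while scanning under rule 1. Each scanning choice that covers an idle slot of the home channel succeeds with probability $1/N$, and lasts at most $3\beta$ slots. By Lemma 7(a), the expected loss is $3\beta N\cdot O(\beta\ln T)=O(\beta K)$. This proves (6).

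For (7), a calm segment contributes at most $(16D)^2\sum_ip_{k,i}/\tilde q_{k,i}=O(D^2N)$ in expectation, and there are $O(L/D)$ segments. Any other segment has $\tilde q_{k,i}\ge\max\{p_{k,i}/4,1/(2N)\}$. It therefore contributes at most $8N(16D\kappa_k)^2=O(D^2N^2\kappa_k)$. By Lemma 7(c), these terms sum to $O(\beta^2N^2K)$, and $NK\le L$. ■

*Proof of Theorem 1, part 1:* Sum over all segments of all complete epochs. Since $0\le\eta\hat g_{k,i}\le1$, the standard exponential-weights inequality [3] gives, for every channel $i$,
$$\sum\hat g_{k,i}\le\sum\langle p_k,\hat g_k\rangle+\frac{\ln N}\eta+\eta\sum\sum_jp_{k,j}\hat g_{k,j}^2 .$$
Multiply by $B$ and take expectations. By Lemma 9, the left side becomes the total rate of channel $i$ over all blocks. This omits $D$ slots per epoch and at most $BL+D$ final slots.

There are at most $T/(BL)$ epochs, and $B\eta\cdot\beta^2NL=O(\beta K)$. Lemma 10 thus bounds the expected regret by
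$$O\big(\beta B^2L\ln N+\beta\sigma T/B\big).$$
With $B=\lceil(\sigma T/(L\ln N))^{1/3}\rceil$, this is
$$O\Big(\frac{\beta^2N\ln^2T}{\sigma}+\beta^{4/3}(\sigma N\ln^2T)^{1/3}T^{2/3}\Big).$$
The claim follows because $\sigma\ge\sqrt{N/T}$. ■

## V. RELATED WORK

The SPA schemes of Li *et al.* [10] build on the exponential-weights method of Auer *et al.* [3], as does ours. Audibert and Bubeck [2] showed that the minimax expected regret of a single learner is $\Theta(\sqrt{NT})$. Wang *et al.* [11] applied bandit learning to frequency hopping under jamming. For several competing users, Bubeck *et al.* [5] obtained sublinear regret without collision information, and Gan [8] recently obtained square-root regret without shared randomness as well. These results use a common round clock. Hanna *et al.* [9] studied stochastic bandits in which the message naming an action can be erased. We know of no earlier regret bound for a pair whose clocks diverge between contacts.

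The closest work concerns bandits with switching costs. For a unit cost per switch, the minimax regret is $\tilde\Theta(N^{1/3}T^{2/3})$, by the batching method of Arora *et al.* [1] and the lower bound of Dekel *et al.* [7]. Neither result transfers directly. In our model a switch can be free, and a switch after a long silence can cost the pair many slots and their feedback. Our lower bound adds Lemmas 3 and 4 to the construction of [7]. Our scheme explores at a random position in each epoch, as in Awerbuch and Kleinberg [4], and adds the extrapolation (5) and the recovery rules of Algorithm 2.

## VI. CONCLUSIONS

The synchronized clock assumed in [10] is essential to its $\sqrt T$ guarantee, and exact resynchronization at every contact cannot replace it. For clock errors with logarithmic bursts, in the range of Theorem 1, we determined the optimal expected regret up to polylogarithmic factors.

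Several questions remain open. For smooth drift the exponent $2/3$ is tight, but we have only placed its coefficient between $\sigma$ and $\sigma^{1/3}$, up to logarithms. We have not treated $\sigma>1/\bar N$ or $T<\bar N^3$. Our upper bound holds in expectation for a single pair, and we have not proved a high-probability or multi-user version.
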